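\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{{\mathsf P}}
\newcommand{\E}{{\mathsf E}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\fs}{{\mathfrak s}}
\newcommand{\fD}{{\mathfrak D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}

\title{Optimal online change detection for approximable time series in metric spaces: an equivalence with adversarial testing}
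\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly a change in a metric-space-valued time series can be detected when false alarms must be controlled over all, possibly two-sided, Bernoulli shifts whose $L^p$ approximation error at lag $r$ is at most $Ar^{-a}$, with $p,a,A$ known. Take any causal pre-change law that satisfies this bound with $A/4$, and any family of post-change laws in the class. We prove that monitoring near time $N$ is equivalent to testing with $n$ observations that an adversary may displace by an average distance of order $A(N/n)^{1/p}n^{-a}$. The optimal delay and the required sample size $n$ agree up to a factor of order $\log(N/n)$, provided that $n/N$ is small. For a fixed change with finite $p$th moments, the optimal delay has exact order $(A^pN/\bar\rho^{\,p})^{1/(1+ap)}$, where $\bar\rho$ is Ornstein's distance between the two processes. A nondecreasing delay $b(\nu)\le\nu$ at changepoint $\nu$ is attainable against all fixed changes by one open-ended monitor if and only if $\sum_\nu b(\nu)^{-1-ap}<\infty$. Finally, for $p\ge4$, $a>1$ and causal series with regular marginals on a bounded doubling space, we give a multiscale kernel monitor whose delay against changes in Wasserstein distance matches, up to logarithms, a lower bound on the cube. The rate has a term in which dimension and memory interact. The last two lower bounds use only causal null series.
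\end{abstract}

\section{Introduction}

A procedure that monitors a time series should rarely signal while the series is stationary, and should signal soon after a break \citep{CSW,AK}. For independent observations the balance between these aims is well understood. A fixed change near time $N$ can be detected after order $\log N$ further observations, with a constant given by the Kullback--Leibler divergence \citep{Lorden,Lai}. Nonparametric counterparts appear in \citet{Yu} and \citet{KG}. For curves, networks and other objects, however, independence is seldom credible and a likelihood is seldom available. A standard substitute is $L^p$-$m$-approximability \citep{HK}, which asks that remote innovations move the current observation only slightly.

\citet{BHT} recently developed kernel monitors for approximable series in a metric space, building on the weights of \citet{KD}. For a fixed change after $\nu$ observations, their delay bound is $\nu^s$ times a logarithm, where $s>2/(p+2)$. They point to a tradeoff between the regularity of the kernel and the dependence of the data, and they leave the data-driven choice of a kernel open. \citet{ZKS} give a self-normalized monitor for object-valued series, and \citet{BK} obtain logarithmic delays for mean changes when partial sums are sub-Gaussian. These results describe particular procedures. They do not say what delay approximability permits, which feature of a change determines it, or what it costs not to know the right kernel.

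We answer these questions for approximation errors bounded by $Ar^{-a}$. The main result, Theorem~\ref{t:equiv}, reduces the sequential problem to a fixed-sample one. Put
\begin{equation}\label{e:theta}
\theta_N(n)=A(N/n)^{1/p}n^{-a}.
\end{equation}
Up to one logarithmic factor, a change near time $N$ can be detected with delay $n\ll N$ exactly when $n$ observations reveal it even after an adversary has displaced them by an average distance of order $\theta_N(n)$. This holds in every complete separable metric space, for each causal pre-change law satisfying the bound with $A/4$, and for each family of post-change laws in the class. The radius has a simple origin. A stationary series can spend a fraction $n/N$ of its time in episodes of length $n$ during which it is displaced by $\theta$. This adds only order $(n/N)^{1/p}\theta$ to its approximation errors, and only at lags below $n$. We show that, for monitoring, this is essentially the only harm that dependence can do.

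For a fixed change with finite $p$th moments the logarithm disappears, and the optimal delay has order $(A^pN/\bar\rho^{\,p})^{1/(1+ap)}$ (Theorem~\ref{t:orn}). Ornstein's transport distance $\bar\rho$ thus takes the place of the Kullback--Leibler divergence. An integral test decides which delays one open-ended monitor can guarantee against all fixed changes, including changes in serial dependence (Theorem~\ref{t:int}). The assumptions of \citet{BHT} correspond to $a>1$, so the optimal exponent lies below $1/(p+1)$, while theirs lies above $2/(p+2)$.

We then treat the choice of kernel. For $p\ge4$, $a>1$ and regular marginals in a space of dimension $D$, one monitor that scans over bandwidths attains, up to logarithms, the minimax delay for changes of Wasserstein size $\gamma$; the lower bound is proved on the cube (Theorem~\ref{t:W}). When $D>2$, this delay is not the sum of the cost under independence and a cost of dependence. A fine-scale change in an unknown direction can be imitated by a stationary series with very weak memory, and this produces a further term.

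The results have four limitations. Our monitors need $p,a,A$ and are conservative, with constants that we have not tried to make practical. The monitor in Theorem~\ref{t:equiv} depends on the pre-change law, although those in the other theorems do not. The lower bounds in Theorems~\ref{t:equiv} and~\ref{t:orn} allow two-sided null series, whereas those in Theorems~\ref{t:int} and~\ref{t:W} use only causal ones. Finally, we do not claim that the general or the multiscale monitor can be computed efficiently.

Several ingredients have precedents. Inference from adversarially altered independent samples is studied by \citet{ASZ}, \citet{CHLLN} and \citet{CD}; the first of these derives lower bounds by transporting one sample law to another. \citet{XLV} study quickest detection with a prescribed Wasserstein uncertainty set. In our problem no adversary is postulated, and its budget is derived from the dependence condition. We compare the earliest with the latest observations, as do \citet{BK}, and multiply two separate empirical differences, as do \citet{SKR}. Our use of the distance to a decision boundary resembles the inverse sensitivity method of \citet{AD}. Lemma~\ref{l:key} follows the pattern of Fuk--Nagaev inequalities, and the prior in Theorem~\ref{t:W} is the classical one of Ingster and \citet{Pan}.

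Section~\ref{s:set} defines the monitors and states the assumptions. Section~\ref{s:theory} contains the general theory, and Section~\ref{s:impl} treats kernels. The proofs are in the supplementary material.

\textbf{Notation.} We write $\|\cdot\|_p$ for the $L^p$ norm, $B(x,r)$ for a closed ball, $W_p$ for the Wasserstein distance, and $B^\theta=\{z:\dist(z,B)<\theta\}$ for a set $B$. The law of $n$ consecutive observations under a stationary law $P$ is $P_n$. Positive constants $c,C$ may change between occurrences. They depend only on $a$, $p$ and the level $\alpha$ unless stated otherwise.

\section{Setting and monitoring statistics}\label{s:set}

Let $(\cX,\rho)$ be a complete separable metric space. We observe $X_1,X_2,\ldots$ in $\cX$, and the first $m\ge3$ observations form the historical sample. Under $H_0$ the whole series is stationary. Under $H_A$ there is a changepoint $\nu=m+k_*$, $k_*\geq 1$. The first $\nu$ observations then come from a stationary law $P$, and the rest from an independent series with stationary law $Q\ne P$. We denote this model by $\P_\nu^{P,Q}$ and the two marginals by $F$ and $F_*$. Fix $\alpha\in(0,1/20]$, $p\ge1$, $a>0$ and $A>0$.

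Blocks $x,y\in\cX^\ell$ are compared by
\[
d(x,y)=\Big(\frac1\ell\sum_{s=1}^\ell\rho(x_s,y_s)^p\Big)^{1/p}.
\]
Our statistics act on quadruples $z=(x,y,x',y')$ of blocks, where $x,x'$ are early and $y,y'$ are recent. The distance $d$ between quadruples is the largest of the four block distances. Let $\bar z=(y,x,x',y')$. A \emph{contrast} is a real function $\mu$ of quadruples that is $1$-Lipschitz for each block length and satisfies
\begin{equation}\label{e:contrast}
\min\{\mu(z),\mu(\bar z)\}\le0 .
\end{equation}
Every statistic $U$ with $U(\bar z)=-U(z)$, continuous or not, yields the contrast
\begin{equation}\label{e:margin}
\mu(z)=\dist\big(z,\{U\le0\}\big).
\end{equation}
It measures how far the data must be moved before $U$ ceases to be positive.

For $\delta\in(0,1/2]$ and a window length $n$, set
\begin{equation}\label{e:par}
L=50\lceil5000\log(1/\delta)\rceil,\qquad g=\lfloor n/(4L)\rfloor,\qquad \theta=C_0A\delta^{-1/p}n^{-a},
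\end{equation}
with $C_0=C_0(a,p)$ from Lemma~\ref{l:key}. Suppose $g\ge1$ and $t\ge3n$. Take a block length $\ell\le g$, equal to $g$ unless stated otherwise, and let $I_j=(2(j-1)g,\,2(j-1)g+\ell]$. From the first and the last $n$ observations available at time $t$, form
\[
Z_i=\big(X_{I_{2i-1}},\,X_{t-n+I_{2i-1}},\,X_{I_{2i}},\,X_{t-n+I_{2i}}\big),\qquad 1\le i\le L .
\]
The \emph{check} $(t,n,\delta,\mu)$ signals if $\mu(Z_i)\ge\theta$ for at least $3L/5$ indices $i$. Checks with $g=0$ are omitted.

Given contrasts $\mu_1,\mu_2,\ldots$, let $\tau_m$ be the first time $t>m$ at which one of the checks
\begin{equation}\label{e:scheme}
n=2^i,\quad t=jn,\quad \delta=\frac{\alpha}{4i^4j\log^2j},\quad \mu=\mu_k,\qquad i\ge1,\ j\ge3,\ k\le i^2,
\end{equation}
signals. No spectrum or long-run covariance is estimated.

\subsection{Assumptions}

A Bernoulli shift is a series $X_t=f((\varepsilon_{t+u})_{u\in\mathbb Z})$ with $f$ measurable and $(\varepsilon_u)$ i.i.d. It is \emph{causal} if $f$ uses only the coordinates $u\le0$. Let $X_t^{(r)}$ be obtained by replacing all $\varepsilon_u$ with $|u-t|\ge r$ by independent copies. Let $\cB(A)$ be the set of laws that have a representation with
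\[
\vartheta(r):=\big\|\rho(X_0,X_0^{(r)})\big\|_p\le Ar^{-a},\qquad r\ge1,
\]
and let $\cB_c(A)$ be the set of those that have such a causal representation.

\begin{assumption}\label{a:dep}
Under $H_0$ the law of the series is in $\cB(A)$. Under $H_A$, $P,Q\in\cB(A)$.
\end{assumption}

Assumption~\ref{a:dep} is in force throughout. Every i.i.d.\ law belongs to $\cB_c(A)$ for all $A$. Our upper bounds hold, with the same proofs, if the series before and after the change are driven by the same innovations.

\begin{remark}
\citet{BHT} use kernels whose feature maps are H\"older continuous. A H\"older exponent in $(0,1]$ can be absorbed into the metric. Their dependence condition then says that the series is causal and that $\sum_r\vartheta(r)^\eta<\infty$ for some $\eta<1$, with $p>4$. Lemma~\ref{l:dec}(i) gives $\vartheta(r')\le2\vartheta(r)$ for $r'\ge r$. Hence the summability condition holds exactly when $\vartheta(r)=O(r^{-a})$ for some $a>1$.
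\end{remark}

\section{Minimax theory}\label{s:theory}

A stopping time $\tau$, possibly randomized, has \emph{level $\alpha$} if $\P(\tau<\infty)\le\alpha$ under every law in $\cB(A)$. For a block length $\ell$, let $Z^\circ$ be a quadruple of independent blocks with laws $P_\ell,Q_\ell,P_\ell,Q_\ell$.

\begin{theorem}\label{t:level}
Let $\mu_1,\mu_2,\ldots$ be any contrasts.
\begin{enumerate}[label=(\roman*)]
\item For every $m$, the stopping time $\tau_m$ has level $\alpha$.
\item Let $n=2^i$ satisfy $C\log\nu\le n\le\nu/2$. There is a block length $\ell\in[n/(C\log\nu),n]$, determined by $n,\nu,\alpha$, with the following property. If
\[
\P\big\{\mu_k(Z^\circ)\ge C(\log\nu)^{6/p}\theta_\nu(n)\big\}\ge7/10
\]
for some $k\le i^2$, then $\P_\nu^{P,Q}(\tau_m\le\nu+2n)\ge1-\alpha n/\nu$.
\end{enumerate}
\end{theorem}

We now optimize over all procedures. Let $\cQ$ be a nonempty family of post-change laws, and let $N\ge m$. We say that $\tau$ \emph{has delay $n$ near $N$} for $(P,\cQ)$ if
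\[
\P_\nu^{P,Q}(\tau\le\nu+n)\ge1-\alpha\qquad\text{for all }Q\in\cQ\text{ and }N<\nu\le2N .
\]
The optimal delay $\Delta_N(P,\cQ)$ is the least $n\geq1$ for which some stopping time of level $\alpha$ has delay $n$ near $N$.

For a Borel test $\phi:\cX^n\to[0,1]$, put $\phi^\theta(x)=\sup\{\phi(y):d(x,y)<\theta\}$. This is the rejection probability that an adversary with budget $\theta$ can obtain from the sample $x$. It is lower semicontinuous in $x$. The largest budget that some test can withstand is
\[
\fs_n(P,\cQ)=\sup\Big\{\theta>0:\ \inf_{Q\in\cQ}\int\phi\,dQ_n-\int\phi^\theta dP_n\ge\frac7{10}\ \text{ for some }\phi\Big\},
\]
where $\sup\varnothing=0$. This quantity involves neither stopping times nor the null class.

\begin{theorem}\label{t:equiv}
Let $P\in\cB_c(A/4)$, $\cQ\subseteq\cB(A)$ and $1\le n\le N/10$.
\begin{enumerate}[label=(\roman*)]
\item If $\Delta_N(P,\cQ)\le n$, then $\fs_n(P,\cQ)\ge\theta_N(n)/4$.
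\item If $\fs_\ell(P,\cQ)>C\theta_N(n)$ for some $\ell\le n/(C\log(N/n))$, then $\Delta_N(P,\cQ)\le n$.
\end{enumerate}
Consequently, if $n^*=\min\{n:\fs_n(P,\cQ)\ge\theta_N(n)/4\}$ is at most $cN$, then
\begin{equation}\label{e:equiv}
n^*\le\Delta_N(P,\cQ)\le Cn^*\log(N/n^*).
\end{equation}
\end{theorem}

The constants do not depend on $\cX$, $P$, $\cQ$ or $A$, so all of these may vary with $N$. Shrinking changes and growing dimension are therefore covered.

\begin{remark}
The logarithm in \eqref{e:equiv} cannot be removed in this generality. For a unit mean shift in i.i.d.\ standard normal data and $A=N^{-1/p}$, the number $n^*$ stays bounded. The usual information bound \citep{Lai} nevertheless forces a delay of order $\log N$.
\end{remark}

\subsection{Fixed changes and delay bounds}

Ornstein's distance, in the form introduced for general alphabets by \citet{GNS}, is
\[
\bar\rho(P,Q)=\sup_{k\ge1}W_p(P_k,Q_k),
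\]
where $\cX^k$ carries the metric $d$. It is positive whenever $P\ne Q$. For i.i.d.\ laws it equals $W_p(F,F_*)$.

\begin{theorem}\label{t:orn}
Let $P\in\cB_c(A/4)$ and $Q\in\cB(A)$ be distinct, with marginals that have finite $p$th moments. For all sufficiently large $N$,
\[
c\Big(\frac{A^pN}{\bar\rho(P,Q)^p}\Big)^{1/(1+ap)}\le\Delta_N(P,\{Q\})\le C\Big(\frac{A^pN}{\bar\rho(P,Q)^p}\Big)^{1/(1+ap)} .
\]
For any fixed $\gamma\in(0,\bar\rho(P,Q)]$, the upper bound with $\gamma$ in place of $\bar\rho(P,Q)$ is attained, for large $N$, by a stopping time that uses $\gamma$ and no other information about $P$ or $Q$.
\end{theorem}

Theorem~\ref{t:orn} concerns one range of changepoints. The next result treats all changepoints and all fixed changes with a single procedure.

\begin{theorem}\label{t:int}
Let $b(\nu)\le\nu$ be a nondecreasing sequence of positive integers.
\begin{enumerate}[label=(\roman*)]
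\item If $\sum_\nu b(\nu)^{-1-ap}<\infty$, there is a stopping time $\tau$ of level $\alpha$ such that $\P_\nu^{P,Q}(\tau\le\nu+b(\nu))\to1$ as $\nu\to\infty$, for all distinct $P,Q\in\cB(A)$.
\item Suppose $\cX$ has at least two points. There are distinct $P,Q\in\cB_c(A)$ and $\kappa>0$, none of which depends on $b$, such that every stopping time satisfies
\[
\sum_\nu b(\nu)^{-1-ap}\,\P_\nu^{P,Q}\big(\nu<\tau\le\nu+b(\nu)\big)\le2/\kappa .
\]
In particular, if $\sum_\nu b(\nu)^{-1-ap}=\infty$, these probabilities have lower limit zero.
\end{enumerate}
\end{theorem}

Thus a delay of order $(\nu\log^u\nu)^{1/(1+ap)}$ is attainable exactly when $u>1$. Part (ii) involves no requirement on the level. It therefore applies equally to asymptotically calibrated procedures and to procedures that know $P$ and $Q$.

\section{Implementation and kernel selection}\label{s:impl}

First consider a given kernel $h(u,v)=\langle\Phi(u),\Phi(v)\rangle$, where $\Phi$ maps into a Hilbert space and $\|\Phi(u)-\Phi(v)\|\le\rho(u,v)$. Let $\bar\Phi(x)$ be the average of $\Phi$ over the block $x$. Then
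\begin{equation}\label{e:mmd}
\mu(z)=\tfrac14\big(\|\bar\Phi(y)-\bar\Phi(x')\|-\|\bar\Phi(x)-\bar\Phi(x')\|\big)
\end{equation}
is a contrast. It is a difference of two empirical maximum mean discrepancies and can be computed from kernel evaluations.

\begin{corollary}\label{c:mmd}
Let $\mu_1$ be given by \eqref{e:mmd}. Suppose $\fD=\|\int\Phi\,d(F_*-F)\|^2>0$, and that $\E\|\bar\Phi-\E\bar\Phi\|^2\le V/\ell$ under $P_\ell$ and $Q_\ell$ for all $\ell$. If
\[
n_0=C\Big\{(1+V/\fD)\log\nu+\big(A^p\fD^{-p/2}\,\nu\log^6\nu\big)^{1/(1+ap)}\Big\}
\]
is at most $\nu$, then $\P_\nu^{P,Q}(\tau_m\le\nu+n_0)\ge1-\alpha$.
\end{corollary}

By Kantorovich duality, the supremum of $\fD$ over all such kernels is $W_1(F,F_*)^2$. The problem of selecting a kernel therefore leads to alternatives of the form $W_1(F,F_*)\ge\gamma$.

\begin{assumption}\label{a:reg}
We have $p\ge4$, $a>1$ and $P,Q\in\cB_c(A)$, and $\cX$ has diameter at most $1$. There are $D,K_0\ge1$ such that, for $0<\sigma\le1$:
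\begin{enumerate}[label=(\roman*)]
\item a set whose points are more than $\sigma$ apart has at most $K_0\sigma^{-D}$ points, and at most $K_0$ in any ball of radius $4\sigma$;
\item $F$ and $F_*$ give mass at most $K_0\sigma^D$ to every ball of radius $\sigma$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) cover bounded densities on a cube or on a compact Riemannian manifold. Let $\mathcal N_i$ be a maximal set of points more than $2^{-i}$ apart, so that $\mathcal N_0$ is a single point. For $u\in\mathcal N_i$ put
\[
\varphi_{i,u}(x)=\frac{(2-2^i\rho(x,u))_+}{\sum_{v\in\mathcal N_i}(2-2^i\rho(x,v))_+}.
\]
For a bandwidth $\sigma=2^{-i}$, $i\ge1$, let $\psi_1,\ldots,\psi_J$ be the nonzero products $\varphi_{i,u}\varphi_{i-1,v}$. For a quadruple $z$, let $\xi_j=\sum_s\{\psi_j(y_s)-\psi_j(x_s)\}$, and define $\xi_j'$ in the same way from $x',y'$. With $[\,\cdot\,]_R$ denoting projection onto $[-R,R]$, set
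\[
U_{\sigma,R}(z)=\sum_{j=1}^J[\xi_j]_R[\xi'_j]_R .
\]
This is a truncated two-sample statistic for the kernel $\sum_j\psi_j(u)\psi_j(v)$. Let $\mu_{\sigma,R}$ be its contrast \eqref{e:margin}. Enumerate these contrasts so that the first $i^2$ are those with $\sigma=2^{-i_1}$, $R=4^{i_2}$ and $1\le i_1,i_2\le i$. The resulting $\tau_m$ uses none of $P,Q,\gamma,\nu,D,K_0$.

With $\varkappa=\max(1,p/D)$, define
\begin{equation}\label{e:Psi}
\Psi(\nu,\gamma)=\gamma^{-2}+\gamma^{-D/2}+\big(\nu\gamma^{-p}\big)^{\frac1{1+ap}}+\big(\nu\gamma^{-p-\varkappa D}\big)^{\frac1{1+ap+\varkappa}} .
\end{equation}

\begin{theorem}\label{t:W}
In this theorem the constants may also depend on $A,D,K_0$.
\begin{enumerate}[label=(\roman*)]
\item Suppose Assumption~\ref{a:reg} holds and $W_1(F,F_*)\ge\gamma>0$. If $n_0=C(\log\nu)^C\Psi(\nu,\gamma)$ is at most $\nu$, then $\P_\nu^{P,Q}(\tau_m\le\nu+n_0)\ge1-\alpha$.
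\item Let $\cX=[0,1]^D$ with the supremum norm, and let $P$ be i.i.d.\ uniform. For $0<\gamma\le c$, let $\cQ$ consist of the i.i.d.\ laws with density at most $2$ and $W_1(F,F_*)\ge\gamma$. Suppose $\P(\tau<\infty)\le\alpha$ under every law in $\cB_c(A)$, and $\tau$ has delay $n\le N/10$ near $N$. Then $n\ge c\Psi(N,\gamma)$.
\end{enumerate}
\end{theorem}

The first two terms of \eqref{e:Psi} are the cost of Wasserstein testing with independent data; see \citet{DoBa} and \citet{DLW}. The third is the cost of memory when the change is known. For $D>2$ the fourth term dominates all three whenever it lies between $\gamma^{-\max(2,D/2)}$ and $\gamma^{-D}$. In that range the new observations suffice to test for the change but not to estimate it. They help to predict one another so little that a stationary series with weak memory can reproduce their joint law.

\section{Conclusion}

Under polynomial approximability, the price of false-alarm control is robustness to a displacement of the data by $\theta_N(n)$. This principle gives the optimal delay for fixed changes, and for Wasserstein changes with an unknown kernel. It remains open to characterize the optimal delay for arbitrary $(P,\cQ)$ when only causal null series are allowed. Lemma~\ref{l:transfer} gives a lower bound for that problem, in terms of adversaries who see the data in order. Sharp constants and a practical calibration of the threshold are also open.

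\clearpage
\begin{center}{\Large\bfseries Supplementary material}\end{center}
\appendix

\section{Preliminary lemmas}

Under $H_A$ we combine the two innovation sequences into one. Under either hypothesis, each $X_t$ is then a function of a common i.i.d.\ sequence, with approximation errors at most $Ar^{-a}$.

\begin{lemma}\label{l:dec}
\begin{enumerate}[label=(\roman*)]
\item If $e$ and $e'$ are each distributed as $(\varepsilon_u)$ and agree for $|u|<r$, then $\|\rho(f(e),f(e'))\|_p\le2\vartheta(r)$.
\item Let $J_1,\ldots,J_k$ be finite index sets at mutual distance at least $G>0$. There are independent vectors $(\widetilde X_t)_{t\in J_i}$, distributed as $(X_t)_{t\in J_i}$, with $\|\rho(X_t,\widetilde X_t)\|_p\le2A(G/2)^{-a}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $e''$ agree with $e$ for $|u|<r$ and have fresh coordinates elsewhere. Both $f(e)$ and $f(e')$ are at $L^p$ distance $\vartheta(r)$ from $f(e'')$. For (ii), recompute the observations in $J_i$ after replacing the innovations at distance at least $G/2$ from $J_i$, using a separate copy for each $i$. The retained sets of innovations are disjoint, and (i) applies with $r=\lceil G/2\rceil$.
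\end{proof}

\begin{lemma}\label{l:key}
There is $C_0=C_0(a,p)$ with the following property. Consider a check with parameters \eqref{e:par}, either under $H_0$ with law $P=Q$, or under $H_A$ with $n\le\nu\le t-n$. For every Borel set $B$ of quadruples,
\[
\P\Big\{L^{-1}\#\{i:Z_i\in B\}\ge\P(Z^\circ\in B^\theta)+0.1\Big\}\le\delta .
\]
\end{lemma}

\begin{proof}
In this proof $C$ depends only on $a,p$. Suppose a collection of quadruples is recomputed by Lemma~\ref{l:dec}(ii) with gap $G$. Each satisfies $\E\,d(Z_i,\widetilde Z_i)^p\le C(AG^{-a})^p$. Two uses of Markov's inequality show that more than one percent of them move by at least $\theta/2$ with probability at most
\begin{equation}\label{e:move}
C(AG^{-a}/\theta)^p=CC_0^{-p}\delta\,(n/G)^{ap}.
\end{equation}

Put $q=\P(Z^\circ\in B^\theta)$, and divide $1,\ldots,L$ into $50$ consecutive groups of size $L'=L/50$. On the event in the lemma, $B$ has frequency at least $q+0.05$ in at least three groups, because $0.05+2/50<0.1$. Two of those groups are not adjacent. Fix one of the at most $1225$ nonadjacent pairs.

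The observations used by the two groups are at distance at least $4gL'\ge n/100$; here we use $t\ge3n$. Decouple the two groups. By \eqref{e:move}, outside an event of probability $CC_0^{-p}\delta$, a frequency of at least $q+0.05$ for $B$ in both groups implies a frequency of at least $q+0.04$ for $B^{\theta/2}$ in both recomputed groups. The recomputed groups are independent and have the original laws.

To bound the probability for one group, decouple all its blocks, with $G=g\ge n/(8L)$. The new quadruples are i.i.d.\ copies of $Z^\circ$. Outside an event of probability $CC_0^{-p}\delta L^{ap}$, a frequency of at least $q+0.04$ for $B^{\theta/2}$ implies a frequency of at least $q+0.03$ for $B^\theta$ among them. Hoeffding's inequality bounds the probability of the latter by $\exp(-0.0018L')\le\delta^9$. The probability in the lemma is therefore at most
\[
1225\big\{CC_0^{-p}\delta+2(CC_0^{-p}\delta L^{ap})^2+2\delta^{18}\big\}.
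\]
For $\delta\le1/2$, the product $\delta L^{2ap}$ is bounded and $2450\,\delta^{18}\le\delta/2$. A large $C_0$ completes the proof.
\end{proof}

\begin{lemma}\label{l:check}
Under $H_0$ a check signals with probability at most $\delta$. Under $H_A$, if $n\le\nu\le t-n$ and $\P\{\mu(Z^\circ)\ge2\theta\}\ge0.7$, it signals with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Under $H_0$ take $B=\{\mu\ge\theta\}$, so that $B^\theta\subseteq\{\mu>0\}$. The law of $Z^\circ$ is invariant under $z\mapsto\bar z$, so \eqref{e:contrast} gives $\P(Z^\circ\in B^\theta)\le0.5$. A signal requires $B$ to have frequency at least $0.6$. Under $H_A$ take $B=\{\mu<\theta\}$. Then $B^\theta\subseteq\{\mu<2\theta\}$ has probability at most $0.3$, and the check fails only if $B$ has frequency above $0.4$. Lemma~\ref{l:key} applies in both cases.
\end{proof}

\begin{lemma}\label{l:horizon}
Let $n\le N/10$ and $1\le\ell\le n/(C\log(N/n))$, and let $\mu$ be a contrast. There is a stopping time of level $\alpha$ that has delay $n$ near $N$ for every pair $P,Q\in\cB(A)$ with $\P\{\mu(Z^\circ)\ge C\theta_N(n)\}\ge0.7$ at block length $\ell$.
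\end{lemma}

\begin{proof}
Put $n'=\lfloor n/2\rfloor\ge n/3$ and $\delta=\alpha n/(9N)$. Run the checks $(t,n',\delta,\mu)$ with block length $\ell$ at the multiples $t$ of $n'$ in $(N,3N]$. There are at most $9N/n$ of them. For $C$ large we have $\ell\le g$ and $2\theta\le C\theta_N(n)$. If $N<\nu\le2N$, the first multiple $t\ge\nu+n'$ is at most $\nu+n$. Now apply Lemma~\ref{l:check}.
\end{proof}

The next lemma turns any adversary into a null series. Call a map $T:\cX^n\to\cX^n$ \emph{sequential} if $T(x)_j$ depends only on $x_1,\ldots,x_j$.

\begin{lemma}\label{l:transfer}
Let $P\in\cB_c(A/4)$, and let $\tau$ have level $\alpha$ and delay $n\le N/10$ near $N$ for $(P,\cQ)$. There is a test $\phi$ on $\cX^n$ with $\int\phi\,dQ_n\ge0.95$ for all $Q\in\cQ$, and with $\int\phi\circ T\,dP_n\le0.25$ for every Borel map $T$ satisfying
\begin{equation}\label{e:cost}
\Big(\int d(x,T(x))^p\,P_n(dx)\Big)^{1/p}\le\theta_N(n)/4 .
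\end{equation}
If false alarms are controlled only on $\cB_c(A)$, the same holds for sequential $T$.
\end{lemma}

\begin{proof}
Let $X_t=f(\varepsilon_t,\varepsilon_{t-1},\ldots)$ represent $P$ with errors at most $Ar^{-a}/4$. Define $\pi$ by $(1-\pi)^N=1/2$, so that $\pi\le1/N$. Enlarge the innovation at time $s$ to $(\varepsilon_s,M_s,\zeta_s)$, with independent components. Here $M_s$ is Bernoulli$(\pi)$ and $\zeta_s$ is a one-sided sequence of fresh innovations. Call $s$ marked if $M_s=1$.

Let $V^s\sim P_n$ be the block at times $s,\ldots,s+n-1$, computed with $\zeta_s$ in place of $(\varepsilon_{s-1},\varepsilon_{s-2},\ldots)$. If $(t-n,t]$ contains a marked time and $s$ is the latest one, put
\[
V_t=(V^s)_{t-s+1},\qquad Y_t=T(V^s)_{t-s+1}.
\]
Otherwise put $V_t=Y_t=X_t$. Then $Y$ is a Bernoulli shift, and it is causal if $T$ is sequential.

We check that its errors are at most $Ar^{-a}$. Let $r\ge n$. The enlarged innovations at distance less than $n$ from $t$ decide which case applies, and in the first case they determine $Y_t$. Hence $\rho(Y_t,Y_t^{(r)})\le\rho(X_t,X_t^{(r)})$.

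Now let $r<n$. Each of $V_t$ and $V_t^{(r)}$ is $f$ applied to a sequence that is i.i.d.\ given the marks. If $(t-r,t]$ contains a mark, the two sequences coincide. Otherwise both begin with $\varepsilon_t,\ldots,\varepsilon_{t-r+1}$. Lemma~\ref{l:dec}(i) gives $\|\rho(V_t,V_t^{(r)})\|_p\le Ar^{-a}/2$. Summing over the position of the mark and using \eqref{e:cost},
\[
\E\rho(Y_t,V_t)^p\le\pi n\,(\theta_N(n)/4)^p\le(An^{-a}/4)^p .
\]
The pair $(Y_t^{(r)},V_t^{(r)})$ has the same law as $(Y_t,V_t)$. The triangle inequality now gives $\|\rho(Y_t,Y_t^{(r)})\|_p\le Ar^{-a}$.

For $N<\nu\le2N$, let $E_\nu$ be the event that $\nu+1$ is the only marked time in $(1-n,\nu+n]$. These events are disjoint, and
\[
\sum_\nu\P(E_\nu)=\sum_\nu\pi(1-\pi)^{\nu+2n-2}\ge\tfrac14\,2^{-2n/N}>\tfrac15 .
\]
Given $E_\nu$, the series $Y$ begins with $X_1,\ldots,X_\nu$ and continues with the independent block $T(V^{\nu+1})$. Let $\phi_\nu(y)$ be the probability that $\tau\le\nu+n$ when a sample from $P_\nu$ is followed by $y$. The false-alarm bound for $Y$ gives
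\[
\sum_\nu\P(E_\nu)\int\phi_\nu\circ T\,dP_n\le\alpha .
\]
Let $\phi$ be the average of the $\phi_\nu$ with weights proportional to $\P(E_\nu)$; it does not depend on $T$. Then $\int\phi\circ T\,dP_n\le5\alpha$ and $\int\phi\,dQ_n\ge1-\alpha$. Recall that $\alpha\le1/20$.
\end{proof}

\section{Proofs for Section \ref{s:theory}}

\begin{proof}[Proof of Theorem \ref{t:level}]
The values of $\delta$ in \eqref{e:scheme} sum to at most
\[
\frac\alpha4\sum_{i\ge1}i^{-2}\sum_{j\ge3}\frac1{j\log^2j}\le\frac{\alpha}{4}\cdot\frac{2}{\log2}<\alpha,
\]
so Lemma~\ref{l:check} gives (i). For (ii), let $t=jn$ be the first multiple of $n$ with $t\ge\nu+n$. Then $3n\le t<\nu+2n$ and $\nu/n\le j\le2\nu/n$. Hence
\[
\nu/(\alpha n)\le1/\delta\le C(\nu/n)\log^6\nu .
\]
It follows that $L\le C\log\nu$ and $2\theta\le C(\log\nu)^{6/p}\theta_\nu(n)$. Apply Lemma~\ref{l:check} with $\ell=g$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:equiv}]
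(i) Take $\phi$ from Lemma~\ref{l:transfer}, and let $\theta=\theta_N(n)/4$. For each rational $u$, choose a countable dense subset of $\{\phi>u\}$, and enumerate the union of these sets. Given $\epsilon>0$, let $T(x)$ be the first listed point $y$ with $d(x,y)<\theta$ and $\phi(y)>\phi^\theta(x)-\epsilon$. Such a point exists, and $T$ is Borel and satisfies \eqref{e:cost}. Letting $\epsilon\to0$ gives $\int\phi^\theta dP_n\le0.25$. Thus $\fs_n\ge\theta$.

(ii) Choose $s>C\theta_N(n)$ and a test $\phi$ on $\cX^\ell$ with $\int\phi\,dQ_\ell-\int\phi^s\,dP_\ell\ge0.7$ for all $Q\in\cQ$. Let $\mu$ be the contrast \eqref{e:margin} of $U(z)=\phi^{s/2}(y)-\phi^{s/2}(x)$. If $\phi(y)>\phi^s(x)$ and $d(z,\tilde z)<s/2$, then
\[
\phi^{s/2}(\tilde y)\ge\phi(y)>\phi^s(x)\ge\phi^{s/2}(\tilde x).
\]
So $\phi(y)>\phi^s(x)$ implies $\mu(z)\ge s/2$. Under the law of $Z^\circ$, the variable $\phi(y)-\phi^s(x)$ is at most $1$ and has mean at least $0.7$. It is therefore positive with probability at least $0.7$, and Lemma~\ref{l:horizon} applies.

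The lower bound in \eqref{e:equiv} follows from (i). For the upper bound take $n=\lceil C'n^*\log(N/n^*)\rceil$ with $C'$ large. Then $n\le N/10$ if $c$ is small. Moreover $\theta_N(n)\le(C')^{-a}\theta_N(n^*)$ and $n^*\le n/(C'\log(N/n))$. Apply (ii) with $\ell=n^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:orn}]
For $x\in\cX^\ell$ and $k\le\ell$, let $\hat x_k$ be the empirical law of the first $\lfloor\ell/k\rfloor$ disjoint subblocks of length $k$. These cover at least half of $x$, so $W_p(\hat x_k,\hat y_k)\le2d(x,y)$. Hence
\[
T_k(z)=W_p(\hat y_k,\hat x'_k)-W_p(\hat x_k,\hat x'_k)
\]
is $8$-Lipschitz, and $T_k(\bar z)=-T_k(z)$. Define
\[
\mu(z)=\frac18\max_{k\le\ell}\min\Big\{T_k(z)-\frac\gamma4,\ \min_{j\le k}T_j(z)+\frac\gamma4\Big\}.
\]
Suppose $\mu(z)>0$ through the index $k$, and $\mu(\bar z)>0$ through $k'$. By symmetry we may assume $k\le k'$. Then $T_k(z)>\gamma/4$ and $-T_k(z)>-\gamma/4$, which is impossible. So $\mu$ is a contrast.

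The disjoint $k$-blocks of a Bernoulli shift form an ergodic sequence. Their empirical laws therefore converge almost surely, both weakly and in $p$th moment, and hence in $W_p$ \citep[Theorem 6.9]{Vil}. Thus $T_k(Z^\circ)\to W_p(P_k,Q_k)\ge0$ in probability as $\ell\to\infty$. For some $k$ the limit exceeds $\gamma/2$, so $\P\{\mu(Z^\circ)\ge\gamma/40\}\to1$. Apply Lemma~\ref{l:horizon} with $n=\lceil C'(A^pN/\gamma^p)^{1/(1+ap)}\rceil$, for large $C'$, and with the largest admissible $\ell$. As $N\to\infty$ we have $n=o(N)$ and $\ell\to\infty$. This proves the upper bounds.

For any coupling $(X,Y)$ of $P_n$ and $Q_n$, and any test $\phi$,
\[
\E\phi(Y)-\E\phi^\theta(X)\le\P\{d(X,Y)\ge\theta\}\le\theta^{-p}\,\E\,d(X,Y)^p .
\]
Hence $\fs_n\le2\bar\rho(P,Q)$. For large $N$ the upper bound gives $\Delta_N\le N/10$. Theorem~\ref{t:equiv}(i) then yields $\theta_N(\Delta_N)\le8\bar\rho(P,Q)$, which is the lower bound.
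\end{proof}

\begin{proof}[Proof of Theorem \ref{t:int}]
(i) For each $r$, choose countably many bounded $1$-Lipschitz functions on $(\cX^r,d)$ that separate probability laws. List all of them, and their negatives, as $h_k:\cX^{r_k}\to\mathbb R$. Let $\bar h_k(x)$ be the average of $h_k$ over the first $\lfloor\ell/r_k\rfloor$ disjoint subblocks of $x$, and let it be zero if $\ell<r_k$. Then $\mu_k(z)=\{\bar h_k(y)-\bar h_k(x)\}/4$ is a contrast. If $P\ne Q$, the ergodic theorem shows that some $\mu_k(Z^\circ)$ has a positive limit in probability as $\ell\to\infty$.

Let $n_i=\lfloor b(2^i)/4\rfloor$, which tends to infinity. By Cauchy condensation, the terms $2^in_i^{-1-ap}$ are summable from some index on. Choose $1\le w_i\to\infty$ and $i_0\ge\log_2m$ with
\[
6\sum_{i\ge i_0}w_i2^in_i^{-1-ap}\le\alpha .
\]
For $i\ge i_0$ and $k\ge1$, run the checks $(t,n_i,k^{-2}w_in_i^{-ap},\mu_k)$ at the multiples $t$ of $n_i$ in $(2^i,3\cdot2^i]$. By Lemma~\ref{l:check}, the first signal has level $\alpha$.

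If $2^i<\nu\le2^{i+1}$, one of these times lies in $[\nu+n_i,\nu+b(\nu)]$. For fixed $k$ and $i\to\infty$ we have $\delta\to0$ and $\theta=C_0A(k^2/w_i)^{1/p}\to0$. Also $L=O(\log n_i)$, so $\ell\to\infty$. Lemma~\ref{l:check} now proves (i).

(ii) Fix $x_0\ne x_1$, and let $Q$ be the law of the constant series $x_1$. Let $\Lambda_s$ be i.i.d.\ nonnegative integers with $\P(\Lambda_s\ge k)=\kappa k^{-1-ap}$ for $k\ge1$. Put $X_t=x_1$ if $\Lambda_s>t-s$ for some $s\le t$, and $X_t=x_0$ otherwise. Then
\[
\P(X_0\ne X_0^{(r)})\le2\kappa\sum_{k>r}k^{-1-ap}\le\frac{2\kappa}{ap}\,r^{-ap}.
\]
For small $\kappa\le1/2$, the law $P$ of this series is in $\cB_c(A)$ and differs from $Q$.

Let $H_\nu=\{\Lambda_{\nu+1}\ge b(\nu)\}$. Let $H'_\nu$ be the event that $H_\nu$ occurs and no $H_{\nu'}$ with $\nu<\nu'<\nu+b(\nu)$ does. By independence and the monotonicity of $b$, we have $\P(H'_\nu)\ge\kappa b(\nu)^{-1-ap}/2$. The event $H_\nu'$ is independent of $X_1,\ldots,X_\nu$ and forces the next $b(\nu)$ observations to equal $x_1$. Therefore
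\[
\P\big(H'_\nu\cap\{\nu<\tau\le\nu+b(\nu)\}\big)=\P(H'_\nu)\,\P_\nu^{P,Q}\big(\nu<\tau\le\nu+b(\nu)\big).
\]
The events on the left are disjoint. Indeed, if they occurred for $\nu<\nu'$, then $\nu'<\tau\le\nu+b(\nu)$, and $H'_\nu$ would exclude $H_{\nu'}$. Summing over $\nu$ proves (ii).
\end{proof}

\section{Proofs for Section \ref{s:impl}}

\begin{proof}[Proof of Corollary \ref{c:mmd}]
By the triangle inequality, $4\mu(Z^\circ)\ge\sqrt\fD-E$ for a variable $E\ge0$ with mean at most $4\sqrt{V/\ell}$. If $\ell\ge800V/\fD$, Markov's inequality gives $\P\{\mu(Z^\circ)\ge\sqrt\fD/8\}\ge0.7$. Apply Theorem~\ref{t:level}(ii) with a power of two $n\in(n_0/4,n_0/2]$.
\end{proof}

From now on, constants may also depend on $A,D,K_0$.

\subsection{The upper bound}

Suppose Assumption~\ref{a:reg} holds. At bandwidth $\sigma=2^{-i}$, a product $\psi_j=\varphi_{i,u}\varphi_{i-1,v}$ is nonzero only if $\rho(u,v)\le6\sigma$. Write $u_j=u$. The denominators in the definition of $\varphi_{i,u}$ are at least $1$. Hence the $\psi_j$ sum to one, are $C/\sigma$-Lipschitz, and vanish outside $B(u_j,2\sigma)$. Moreover $J\le C\sigma^{-D}$, and each point lies in $B(u_j,4\sigma)$ for at most $K_0^2$ indices $j$. Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_{\rm F}$ the Frobenius norm.

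\begin{lemma}\label{l:cov}
Let $\chi=(\chi_1,\ldots,\chi_J)$, where $\chi_j:\cX\to[0,1]$ is $C/\sigma$-Lipschitz and vanishes outside $B(u_j,4\sigma)$. Under $P$ or $Q$, the covariance matrix $\Sigma$ of $\sum_{s\le\ell}\chi(X_s)$ satisfies
\[
\|\Sigma\|_{\rm F}\le C\ell\sigma^{D-\max(2,D/2)},\qquad\tr\Sigma\le C\ell\sigma^{-(2-D)_+}.
\]
\end{lemma}

\begin{proof}
Let $\cF_0$ be generated by the innovations up to time $0$. For $r\ge0$ put $\Gamma_r=\Cov(\chi(X_0),\chi(X_r))$ and $\zeta=\E[\chi(X_r)\mid\cF_0]-\E\chi(X_r)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{e:Gam}
\|\Gamma_r\|_{\rm F}^2=\sum_{i,j}\big(\E[\chi_i(X_0)\zeta_j]\big)^2\le\sum_{i,j}\E\chi_i(X_0)\,\E[\chi_i(X_0)\zeta_j^2]\le C\sigma^D\,\E|\zeta|^2 .
\end{equation}
For $r=0$, both $\E|\zeta|^2$ and $\tr\Gamma_0$ are at most $C$.

Let $r\ge1$. By causality, $X'=X_r^{(r)}$ is independent of $\cF_0$. Put
\[
\varrho=\rho(X_r,X'),\quad H=\chi(X_r)-\chi(X'),\quad v=Ar^{-a},\quad b=\max(\sigma,\sqrt v).
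\]
Then $\zeta=\E[H\mid\cF_0]$ and $\sum_j|H_j|\le C\min(1,\varrho/\sigma)$. Since $p\ge4$, we have $\P(\varrho>b)\le v^4/b^4\le v^2$. On $\{\varrho\le b\}$, the coordinate $H_j$ vanishes unless $X'\in B(u_j,5b)$, and this has conditional probability at most $Cb^D$. Splitting on $\{\varrho\le b\}$ and using the conditional Cauchy--Schwarz inequality,
\[
\E|\zeta|^2\le Cv^2+Cb^D\min(1,v/\sigma)^2\le Cv^2\sigma^{-(4-D)_+}.
\]
For the last step, use $b^D=v^2b^{D-4}$ and $\sigma\le b\le C$ if $b=\sqrt v$, and use $b^D(v/\sigma)^2=v^2\sigma^{D-2}$ if $b=\sigma$.

Similarly, $\tr\Gamma_r=\E\langle\chi(X_0),H\rangle$. On $\{\varrho\le b\}$ the integrand vanishes unless $\rho(X_0,X')\le9b$, which has probability at most $Cb^D$. The same two cases give
\[
|\tr\Gamma_r|\le Cv^2+C\min\big(b^D,b^{D/2}v/\sigma\big)\le Cv\sigma^{-(2-D)_+}.
\]
Since $a>1$, summing over $r$ and using \eqref{e:Gam} proves both bounds.
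\end{proof}

\begin{lemma}\label{l:margin}
Let $W_1(F,F_*)\ge\gamma$, and put $\gamma_*=c\gamma/\log(e/\gamma)$. If $\ell\ge C\gamma_*^{-\max(2,D/2)}$, there are $\sigma=2^{-i_1}\ge\gamma_*$ and $R=4^{i_2}\le C\ell$, with $i_1,i_2\ge1$, such that
\[
\P\big\{\mu_{\sigma,R}(Z^\circ)\ge c\gamma_*\min(1,\ell\gamma_*^D)^{\varkappa/p}\big\}\ge0.7 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the bandwidth.} For a $1$-Lipschitz function $f$, let $f_i=\sum_uf(u)\varphi_{i,u}$. Then $f_0$ is constant, $|f-f_i|\le2^{1-i}$, and
\[
f_i-f_{i-1}=\sum_{u,v}\{f(u)-f(v)\}\varphi_{i,u}\varphi_{i-1,v}.
\]
Write $\beta_{i,j}=\int\psi_j\,d(F_*-F)$ at bandwidth $2^{-i}$. Kantorovich duality gives
\[
\gamma\le2^{2-I}+6\sum_{i=1}^I2^{-i}\sum_j|\beta_{i,j}| .
\]
Take the least $I$ with $2^{2-I}\le\gamma/2$, and select $i\le I$ with the largest summand. Put $\sigma=2^{-i}$ and $\eta=(\sigma^{-D}\sum_j\beta_{i,j}^2)^{1/2}$. We have $\sum_j|\beta_{i,j}|\le C\eta$ by the Cauchy--Schwarz inequality, and $|\beta_{i,j}|\le C\sigma^D$. Therefore
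\begin{equation}\label{e:scale}
\sigma\ge\gamma_*,\qquad\sigma\eta\ge\gamma_*,\qquad\eta\le C .
\end{equation}

\emph{Step 2: the size of the statistic.} Put $\lambda=\ell\sigma^D$. Under the law of $Z^\circ$, the vectors $\xi,\xi'$ are i.i.d.\ with $S:=|\E\xi|^2=\ell\lambda\eta^2$. Let $\Sigma=\Cov(\xi)$. By Lemma~\ref{l:cov} and \eqref{e:scale},
\[
\|\Sigma\|_{\rm F}/S\le C\sigma^{-\max(2,D/2)}/(\ell\eta^2)\le C\gamma_*^{-\max(2,D/2)}/\ell ,
\]
which the condition on $\ell$ makes as small as we wish. The variable $\langle\xi,\xi'\rangle$ has mean $S$ and variance at most $\|\Sigma\|_{\rm F}^2+2S\|\Sigma\|_{\rm F}$. So it is at least $3S/4$ with probability at least $0.9$.

Let $n_j$ count the points of $(x,y)$ in $B(u_j,3\sigma)$, and let $n_j'$ count those of $(x',y')$. Then $|\xi_j|\le n_j$. Note that $\ell\sigma^{-(2-D)_+}\le\ell+S$, because $\ell\sigma^2\eta^2\ge1$. Apply the trace bound of Lemma~\ref{l:cov} to the $\psi_j$ and to the functions $\min\{1,(4-\rho(\cdot,u_j)/\sigma)_+\}$. With Assumption~\ref{a:reg}(ii), this gives
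\begin{equation}\label{e:mom}
\E n_j\le C\lambda,\qquad\E|\xi|^2\le C\ell(1+\lambda\eta^2),\qquad\sum_j\E n_j^2\le C\ell(1+\lambda).
\end{equation}
Since $|\xi_j-[\xi_j]_R|\le\xi_j^2/R$,
\[
\E\big|U_{\sigma,R}-\langle\xi,\xi'\rangle\big|\le\frac2R\sum_j\E\xi_j^2\,\E|\xi_j|\le CS\,\frac{\eta^{-2}+\lambda}{R}.
\]
Choose a power of four $R$ between $C'(\eta^{-2}+\lambda)$ and $4C'(\eta^{-2}+\lambda)$, with $C'$ large. Then $4\le R\le C\ell$, and $U_{\sigma,R}\ge S/2$ with probability at least $0.8$.

\emph{Step 3: stability.} Suppose $d(z,\tilde z)<\sigma w$. First move the points whose displacement is at most $\sigma$. Such a point affects $\xi_j$ only if it starts in $B(u_j,3\sigma)$. Put $q=p/(p-1)$. By H\"older's inequality, $\xi_j$ changes by at most $n_j^{1/q}b_j$, where $\sum_jb_j^p\le C\ell w^p$. The same holds for $\xi'_j$ with $n_j'$. Then move the remaining points one at a time. There are at most $4\ell w^p$ of them, and each changes $U_{\sigma,R}$ by at most $2R$. A second use of H\"older's inequality gives
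\begin{equation}\label{e:stab}
|U_{\sigma,R}(z)-U_{\sigma,R}(\tilde z)|\le C\big\{w\ell^{1/p}G_1^{1/q}+w^2\ell^{2/p}G_2^{1-2/p}+w^p\ell R\big\},
\end{equation}
where, with $s=(p-1)/(p-2)\in(1,3/2]$,
\[
G_1=\sum_j\big(n_j|\xi'_j|^q+n'_j|\xi_j|^q\big),\qquad G_2=\sum_j(n_jn'_j)^s .
\]

By independence, $\E G_1\le C\lambda\sum_j\E|\xi_j|^q$. If $\lambda\le1$, use $|\xi_j|^q\le n_j^2$. If $\lambda>1$, use $\sum_j\E|\xi_j|^q\le J^{1-q/2}(\E|\xi|^2)^{q/2}$ and $J\le C\ell/\lambda$. By \eqref{e:mom},
\[
\E G_1\le\begin{cases}C\ell\lambda,&\lambda\le1,\\ C\ell(\lambda+\lambda^2\eta^2)^{q/2},&\lambda>1.\end{cases}
\]
Next, $\E n_j^s\le(\E n_j)^{2-s}(\E n_j^2)^{s-1}$. Since $2s-2\le1$, concavity gives
\[
\E G_2\le C\lambda^{4-2s}J^{3-2s}\{\ell(1+\lambda)\}^{2s-2}\le C\ell\lambda(1+\lambda)^{2s-2}.
\]
With probability at least $0.9$, both $G_1$ and $G_2$ are at most $20$ times their means. Put
\[
w_0=\min\big\{\eta,\ \eta^2\max(\lambda^{1/2},\lambda^{1/p})\big\}.
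\]
On that event, the right side of \eqref{e:stab} is at most
\[
CS\Big\{\frac w{w_0}+\frac{w^2}{\eta^2}\Big(1+\frac1\lambda\Big)^{2/p}+w^p\Big(\frac1{\eta^4\lambda}+\frac1{\eta^2}\Big)\Big\}.
\]
At $w=w_0$ each term in braces is bounded. For $\lambda\le1$ this follows from $w_0\le\eta^2\lambda^{1/p}$ and $\eta\le C$. For $\lambda>1$ it follows from $w_0^p\le Cw_0^2=C\min(\eta^2,\eta^4\lambda)$. So for $w=cw_0$ the change is at most $S/4$. With Step 2, this shows that $\mu_{\sigma,R}(Z^\circ)\ge c\sigma w_0$ with probability at least $0.7$.

\emph{Step 4: the least favorable bandwidth.} By \eqref{e:scale}, for every $k\in[2,p]$,
\[
\sigma w_0\ge\min\big\{\gamma_*,\ \gamma_*^2\ell^{1/k}\sigma^{D/k-1}\big\}.
\]
If $D\ge2$, take $k=\min(D,p)=p/\varkappa$ and use $\sigma\ge\gamma_*$. The second entry is then at least $\gamma_*(\ell\gamma_*^D)^{\varkappa/p}$. If $D<2$, take $k=2$. The second entry is then at least $\gamma_*^2\sqrt\ell\ge\gamma_*$.
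\end{proof}

\begin{proof}[Proof of Theorem \ref{t:W}(i)]
Take a power of two $n=2^i\in(n_0/4,n_0/2]$, and let $\ell\ge n/(C\log\nu)$ be given by Theorem~\ref{t:level}(ii). Since $\gamma^{-2}\le\nu$, we have $\gamma_*\ge c\gamma/\log\nu$. Choose the constant in $n_0$ large. The first two terms of \eqref{e:Psi} then ensure the condition on $\ell$ in Lemma~\ref{l:margin}. The last two ensure that
\[
\gamma_*^p\min(1,\ell\gamma_*^D)^\varkappa\ge C(\log\nu)^6\,\nu\,n^{-1-ap}.
\]
The contrast supplied by the lemma has $\sigma\ge\gamma_*\ge1/n$ and $R\le C\ell\le n^2$, so it is among the first $i^2$. Theorem~\ref{t:level}(ii) completes the proof.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{t:W}(ii)]
Take $\phi$ from the causal version of Lemma~\ref{l:transfer}. For an integer $1/\sigma$, divide $[0,1]^D$ into $K=\sigma^{-D}$ cubes, and halve each along the first coordinate. Let $g_j$ equal $1$ and $-1$ on the two halves of cube $j$, and zero elsewhere. For $\omega\in\{-1,1\}^K$ and $0<\eta\le1/2$, let $F_\omega$ have density $1+\eta\sum_j\omega_jg_j$.

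Multiply $\sum_j\omega_jg_j$ by the distance to the boundaries of the half-cubes. The result is $1$-Lipschitz, and integrating it gives $W_1(F,F_\omega)\ge c_1\sigma\eta$ with $c_1=c_1(D)$. Suppose $c_1\sigma\eta\ge\gamma$, and let $M$ be the uniform mixture of the laws $F_\omega^{\otimes n}$. Then $\int\phi\,dM\ge0.95$. One admissible choice is $\eta=1/2$ with $\sigma=\sigma_0:=1/\lfloor c_1/(2\gamma)\rfloor$, which is of order $\gamma$.

First take $T$ to be the identity. The total variation distance between $M$ and $P_n$ is then at least $0.7$, so $\chi^2(M,P_n)\ge1.96$. On the other hand, with $\omega,\omega'$ independent and uniform,
\[
1+\chi^2(M,P_n)=\E\Big(1+\frac{\eta^2}K\sum_j\omega_j\omega'_j\Big)^n\le\exp\Big(\frac{n^2\eta^4}{2K}\Big).
\]
Hence $n\ge\eta^{-2}\sqrt K$. The choices $(\sigma,\eta)=(1,\gamma/c_1)$ and $(\sigma_0,1/2)$ give the first two terms of \eqref{e:Psi}.

Next we transport $P_n$ to $M$ by a sequential map $Y=T(X)$. Under $M$, the conditional density of $Y_{s+1}$ given $Y_1,\ldots,Y_s$ is $1+\eta\sum_j\hat\omega_jg_j$, where
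\[
\hat\omega_j=\tanh\Big(\artanh(\eta)\sum_{r\le s}g_j(Y_r)\Big).
\]
This density gives mass $1/K$ to every cube. We may therefore obtain $Y_{s+1}$ from the uniform point $X_{s+1}$ by the increasing rearrangement of its first coordinate within its own cube $j$. The point moves by at most $\sigma\eta|\hat\omega_j|$.

We have $|\hat\omega_j|\le\min(1,2\eta B)$, where $B$ counts the earlier points in that cube. The variable $B$ is binomial with mean at most $\lambda=n\sigma^D$. Since $\P(B=k)\le\lambda^k/k!$, we get $\E B^p\le C\lambda$ when $\lambda\le1$. So the left side of \eqref{e:cost} is always at most $\sigma\eta$, and is at most $C\sigma\eta^2\lambda^{1/p}$ when $\lambda\le1$. Because $\int\phi\circ T\,dP_n\ge0.95$, condition \eqref{e:cost} must fail. Thus
\begin{equation}\label{e:low}
\theta_N(n)\le4\sigma\eta,\qquad\text{and}\qquad\theta_N(n)\le C\sigma\eta^2(n\sigma^D)^{1/p}\ \text{ if }n\sigma^D\le1 .
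\end{equation}

We claim that
\begin{equation}\label{e:final}
\theta_N(n)\le C\gamma\min(1,n\gamma^D)^{\varkappa/p}.
\end{equation}
If $n\sigma_0^D>1$, this is the first bound in \eqref{e:low} with $(\sigma_0,1/2)$. Suppose $n\sigma_0^D\le1$, so that $n\gamma^D\le C$. If $D\ge p$, use the second bound with $(\sigma_0,1/2)$. If $D<p$, use it with $\sigma=1/\lceil n^{1/D}\rceil\ge\sigma_0$ and $\eta=\gamma/(c_1\sigma)\le1/2$. This gives $\theta_N(n)\le C\gamma^2n^{1/D}$ and proves \eqref{e:final}. Since $\theta_N(n)^p=A^pNn^{-1-ap}$, inequality \eqref{e:final} bounds $n$ below by a constant multiple of each of the last two terms of \eqref{e:Psi}.
\end{proof}

\end{document}
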